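# Optimal design for Nadaraya–Watson smoothing across an extremum

Claude

*Autonomous unpublished manuscript*

The leading bias of the Nadaraya–Watson estimator can be cancelled by choice of design, except near an extremum of the regression function. We determine how small the mean integrated squared error can be made over a region containing an extremum, when a single small bandwidth is used and design points may be placed just outside the region. For the Gaussian kernel and a smooth, uniformly convex or concave function of $d$ variables, the minimum over all designs leaving no hole of radius greater than $\log n$ bandwidths is $n^{-\alpha+o(1)}$. The exponent $\alpha$ is an explicit function of the eigenvalues of the Hessian at the extremum, and lies between $5/(5+d)$ and $(4+d)/(4+2d)$. For a smooth curve whose stationary points are extrema of finite order, and a continuous kernel with compact support, we find the exact order of the minimum over all designs. It is $n^{-5/6}$ for quadratic turning points and $n^{-6/7}$ for quartic ones, and the exponent then falls towards $4/5$ as the turning points flatten. The optimal designs depend on the regression function. For curves with quadratic turning points, a two-stage rule attains the optimal rate from data.

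*Keywords:* bias reduction; gradient flow; kernel regression; mean integrated squared error; optimal design; rate of convergence; sequential design

## 1. Introduction

Optimal design for kernel regression goes back to Müller (1984). Cheng, Hall and Titterington (1998) showed that, for local linear estimation of a curve $g$ with a locally optimal bandwidth, the best design density is proportional to $|g''|^{2/9}$, and they gave a sequential rule for approaching it. Extensions are due to Zhao and Yao (2012) and Panknin *et al.* (2021). In that theory the design improves a constant factor. Cohn (1997) experimented with choosing design points to reduce an estimate of bias.

In their Remark 2.3, Cheng *et al.* observed that design can change the *rate* of the Nadaraya–Watson estimator. A density proportional to $|g'|^{-1/2}$ cancels the second-order bias, and so offers mean squared error $n^{-8/9}$ away from the zeros of $g'$. The density is infinite at those zeros, and they left the matter there. We ask what design can achieve when the extrema are included in the region of estimation.

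Bias can also be reduced by altering the estimator, through variable bandwidths (Hall 1990), weights (Hall and Turlach 1999; Einbeck and Augustin 2009) or data sharpening (Choi *et al.* 2000). Design differs from these devices in having a budget: observations spent near an extremum are unavailable elsewhere. In several variables, a bias-cancelling density $f$ solves $\operatorname{div}(f^2\nabla g)=0$. This equation occurs in conductivity theory, where Briane *et al.* (2014) solve it along the gradient flow and Briane (2014) studies the obstruction at critical points. We too shall use that flow. We know of no earlier determination of the best rate over designs in this problem.

Section 2 describes the designs and states the results. The main finding is that the optimal exponent varies continuously with the shape of the peak, even among quadratic functions. The lower bounds require neither a design density nor any smoothness of the design. Section 3 evaluates the exponents, and Section 4 gives the proofs.

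Observations are generated by
$$Y_i=g(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
where the errors are independent with mean zero and variance $\sigma^2>0$. The estimator is
$$\hat g(x)=\sum_i K\{(x-x_i)/h\}Y_i\Big/\sum_i K\{(x-x_i)/h\}.\tag{1.2}$$
Write $b=\mathrm E\hat g-g$. For a compact set $\mathscr I\subset\mathbb R^d$, the criterion is
$$R=B+V,\qquad B=\int_{\mathscr I}b^2,\qquad V=\int_{\mathscr I}\operatorname{var}\hat g .$$
The design points, which may be repeated, lie in a compact set $\mathscr D$ containing $\mathscr I$ in its interior; when $d=1$, $\mathscr D$ is an interval. This removes edge effects.

## 2. Some designs and their properties

### 2.1. Construction of design and bandwidth

We treat surfaces under conditions (S) and curves under conditions (C).

**(S)** The function $g$ is $C^\infty$ on $\mathbb R^d$, and each of its derivatives of order two or more is bounded. Its Hessian is uniformly positive definite or uniformly negative definite, and its stationary point is interior to $\mathscr I$. The kernel is the standard normal density. A design and bandwidth are called *admissible* if every point of $\mathscr I$ is within $h\log n$ of a design point.

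**(C)** Here $d=1$, $\mathscr I=[0,1]$ and $g$ is $C^\infty$. The zeros of $g'$ in $\mathscr I$ are interior points $z_1,\ldots,z_r$, with $r\ge1$, and the first non-vanishing derivative at $z_j$ has even order $k_j$. The kernel is a continuous symmetric density, positive on $(-1,1)$ and zero elsewhere. *Admissible* means only that (1.2) is defined almost everywhere on $\mathscr I$.

Let $R_n$ be the infimum of $R$ over admissible $n$-point designs and bandwidths $h\le h_0$. Here $h_0>0$ is a sufficiently small constant, not depending on $n$.

*Design for a surface.* Without loss of generality, $g$ is convex with minimum $g(0)=0$, and its Hessian at $0$ is $Q_0=\operatorname{diag}(a_1,\ldots,a_d)$ with $a_1\ge\cdots\ge a_d>0$. For $\tau\ge0$ put
$$\kappa=\tfrac12\sum_i a_i,\qquad \gamma(\tau)=\sum_i\min(1,a_i\tau),\qquad \mu(\tau)=\max_{0\le s\le\tau}\{\kappa(\tau-s)-\gamma(\tau)+\gamma(s)\}.\tag{2.1}$$
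Let $\Phi_t$ be the flow of $\dot x=\nabla g(x)$, and define
$$\Gamma(x)=\exp\Big[-\tfrac12\int_0^\infty\{\Delta g(\Phi_{-t}x)-\Delta g(0)\}\,dt\Big].$$

Fix $\tau\ge0$ and a small $\delta>0$, and take
$$h=n^{-1/\{4+d+\gamma(\tau)+\mu(\tau)\}},\qquad h_1=h^{1-\delta},\qquad T=\tau\log(1/h).$$
Let $\mathscr D'\supset\mathscr D$ be a ball centred at $0$, and let $\Omega=\Phi_{-T}\mathscr D'$. Let $\varrho$ be the distance to $\Omega$, mollified at scale $h_1$, and put $\psi=\exp(-\varrho/h_1)$. The design density is proportional, up to a factor $1+o(1)$ specified in Section 4.3, to
$$G(x)=\Gamma(x)\int_0^\infty e^{-\kappa t}\psi(\Phi_{-t}x)\,dt .\tag{2.2}$$

*Two-stage design for a curve.* Take $\lfloor n/2\rfloor$ equally spaced observations in $\mathscr D$ and regard them as a step function. Convolve this with a smooth, symmetric, compactly supported density at bandwidth $n^{-1/10}$, obtaining $\tilde g$. Put $h=n^{-1/6}$, and draw the remaining design points independently from the density on $[-h,1+h]$ proportional to
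$$\{\tilde g'(x)^2+h^2\}^{-1/4}.\tag{2.3}$$
Compute (1.2) from the second sample.

### 2.2. Motivation for the designs

This subsection is heuristic. Define
$$Lf=\nabla g\cdot\nabla f+\tfrac12(\Delta g)f .$$
For a smooth design density $f$, the leading bias is a multiple of $h^2Lf/f$. Since $2fLf=\operatorname{div}(f^2\nabla g)$, the divergence theorem shows that it cannot vanish throughout a neighbourhood of an extremum. The most one can do is confine it to a small set.

The function (2.2) satisfies $LG=\Gamma\psi$, so its bias is confined to a thin neighbourhood of $\Omega$. The set $\Omega$ has sides of length about $h^{a_i\tau}$, but the estimator cannot resolve lengths below $h$. The bias therefore occupies volume $h^{\gamma(\tau)}$. Increasing $\tau$ shrinks this volume, but eventually forces most observations onto a ridge through the extremum. The density elsewhere then falls to $h^{\mu(\tau)}$, and
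$$R\approx h^{4+\gamma(\tau)}+n^{-1}h^{-d-\mu(\tau)}.$$

The same conflict arises for a curve with a turning point of order four or more, because $|g'|^{-1/2}$ is then not integrable.

### 2.3. Properties of the designs

**Theorem 2.1.** *Under conditions* (S), *$R_n=n^{-\alpha+o(1)}$, where*
$$\alpha=\max_{\tau\ge0}\ \frac{4+\gamma(\tau)}{4+d+\gamma(\tau)+\mu(\tau)}.\tag{2.4}$$

**Theorem 2.2.** *Under conditions* (C), *let $k=\min k_j$, $l=\max k_j$ and $\lambda=\max(l-3,0)/(4l-6)$. Then, for large $n$, $R_n$ lies between two positive multiples of $n^{-\alpha}$, where*
$$\alpha=\frac{2k+1}{2k+2+(2k-3)\lambda}.\tag{2.5}$$

**Theorem 2.3.** *Let $K$ be as in* (C). *Suppose $g$ has three bounded derivatives on $\mathscr D$, and that $g'$ and $g''$ have no common zero in $[0,1]$. Then the two-stage estimator satisfies $\int_0^1(\hat g-g)^2=O_p(n^{-5/6})$.*

**Remark 2.1** *Sequential designs.* The lower bounds hold for every admissible design and bandwidth $h\le h_0$. They therefore hold conditionally when these are chosen from a pilot sample whose responses are not reused in (1.2). Under (C) with quadratic turning points, no such rule improves on the order achieved by (2.3).

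**Remark 2.2** *The rate $n^{-8/9}$.* The exponent (2.5) always exceeds $4/5$ and never exceeds $6/7$. Thus an improvement in rate survives the turning points, without any special bandwidth there. The full improvement described by Cheng *et al.* does not survive with a single bandwidth.

**Remark 2.3** *Scope.* These are results about the estimator (1.2); methods of higher order can do better for very smooth $g$. Saddle points and stationary inflections are not covered. The hole condition in (S) plays the part that existence of the estimator plays in (C), and we make no claim about designs that violate it.

## 3. Numerical values of the exponents

Let $j_*$ be the least $j$ for which $a_1+\cdots+a_j\ge\kappa$, and put
$$\gamma_j=\gamma(1/a_j)=j+(a_{j+1}+\cdots+a_d)/a_j .$$
The concave function $\gamma(s)-\kappa s$ is maximized at $s=1/a_{j_*}$, so $\mu$ vanishes up to that point. The ratio in (2.4) is monotone between consecutive points $1/a_j$, and decreases beyond the last. Hence
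$$\alpha=\max_{j_*\le j\le d}\ \frac{4+\gamma_j}{4+d+\gamma_{j_*}+\kappa(a_j^{-1}-a_{j_*}^{-1})}.$$
In particular $5/(5+d)\le\alpha\le(4+d)/(4+2d)$. The upper value is attained at a round peak, and exceeds $1/2$ in every dimension.

When $d=2$ and $a=a_2/a_1$,
$$\alpha=\begin{cases}(5+a)/(7+a)&\text{if } a\le\sqrt{21}-4,\\[2pt] 12a/(1+14a+a^2)&\text{if } a\ge\sqrt{21}-4.\end{cases}$$
For $\sqrt{21}-4<a<1$ it pays to let the design density tend to zero over most of the region.

| Eigenvalues | $\alpha$ | Usual exponent $4/(4+d)$ |
|---|---|---|
| $(1,1)$ | $3/4$ | $2/3$ |
| $(2,1)$ | $11/15$ | $2/3$ |
| $(1,1,1)$ | $7/10$ | $4/7$ |
| $(4,3,2)$ | $20/29$ | $4/7$ |
| $(4,1,1)$ | $28/43$ | $4/7$ |
| ten equal | $7/12$ | $2/7$ |

For a curve with $k=l=2,4,6,8$, formula (2.5) gives $5/6$, $6/7$, $26/31$ and $34/41$. For $k=2$ and $l=4$ it gives $50/61$, which is worse than for either kind of turning point alone.

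## 4. Proofs of Theorems 2.1–2.3

### 4.1. Preliminaries

Positive constants are denoted by $c$ and $C$. We write $\lesssim$ for inequality up to a power of $\log n$, and call a quantity *negligible* if it is $O(n^{-p})$ for every $p$.

Let $\xi=n^{-1}\sum\delta_{x_i}$, $K_h=h^{-d}K(\cdot/h)$ and $F=K_h*\xi$. Then $bF=A\xi$, where
$$A\xi(x)=\int K_h(x-y)\{g(y)-g(x)\}\,\xi(dy).$$
The operator $A$ acts likewise on functions. Its kernel is antisymmetric.

**Lemma 4.1.** *Let $f$ be positive on a set $\mathscr D_0\subset\mathscr D$ containing the $h$-neighbourhood of $\mathscr I$, and zero elsewhere. Suppose that $f(y)\le Ce^{C|x-y|/h}f(x)$ on $\mathscr D_0$, and that $nh^d\inf_{\mathscr D_0}f\ge n^c\int f$. Then a random sample from $f/\int f$ is admissible with probability tending to one, and*
$$R=O_p\Big\{\int_{\mathscr I}(Af/f)^2+(nh^d)^{-1}\int f\int_{\mathscr I}f^{-1}\Big\}.$$

*Proof.* Take $\int f=1$, and tile space by cubes of diameter $h/2$. By Chernoff's bound, with probability tending to one every cube meeting $\mathscr I$ receives at least half its expected number of points. On that event the design is admissible and $F\ge cf$ on $\mathscr I$. Hence $\operatorname{var}\hat g\le C/(nh^df)$ and $b^2\le C(A\xi)^2/f^2$. Finally, $\mathrm E(A\xi)^2\le(Af)^2+Cf/(nh^d)$, and Markov's inequality applies. ∎

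### 4.2. The flow and the Gaussian kernel

Assume (S) until the end of Section 4.4. Uniform convexity and the variational equations give, for $t\ge0$ and $j\ge1$,
$$|\Phi_{-t}x-\Phi_{-t}x'|\le e^{-ct}|x-x'|,\qquad \|D^j\Phi_{-t}\|_\infty\le C_je^{-ct},\qquad \det D\Phi_t\le e^{Ct}.\tag{4.1}$$
Thus $\Phi_{-t}$ maps each ball centred at $0$ into itself, and each derivative of $\log\Gamma$ is bounded. Differentiating $\Gamma$ along the flow gives
$$L(\Gamma u)=\Gamma(\nabla g\cdot\nabla u+\kappa u).\tag{4.2}$$

Put $\mathcal N(t)=\prod_i\max(1,e^{-a_it}/h)$, so that
$$\mathcal N\{s\log(1/h)\}=h^{\gamma(s)-d}.\tag{4.3}$$

**Lemma 4.2.** *Let $\mathcal B$ be a fixed ball centred at $0$, let $0\le t\le C\log n$, and let $\rho\ge h$. For every $x$,*
$$\operatorname{vol}\{z\in\mathcal B:|\Phi_{-t}z-x|\le\rho\}\lesssim(\rho/h)^d/\mathcal N(t).$$
*If $x\in\Phi_{-t}(\frac12\mathcal B)$, this volume is also $\gtrsim1/\mathcal N(t)$.*

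*Proof.* We use the normal form theorem of Sternberg (1957); see also Chen (1963). A $C^\infty$ vector field that vanishes at $0$ and has linear part $Q_0$, with all $a_i>0$, is locally $C^\infty$-conjugate to a field $Q_0y+N(y)$. Here $N_i$ is a linear combination of monomials $y^\nu$ of degree at least two with $\sum_j\nu_ja_j=a_i$.

The field $N$ commutes with $Q_0y$, and $N_i$ involves only variables with $a_j<a_i$. Its flow $\Psi_t(y)$ is therefore polynomial in $(t,y)$. Extending the conjugacy along orbits gives a diffeomorphism $y$ of $\mathbb R^d$ with
$$y(\Phi_{-t}z)=\Psi_{-t}\{e^{-tQ_0}y(z)\}.$$
On bounded sets, $\Psi_{\pm t}$ have Lipschitz constants at most $C(1+t)^C$. So for $z,z'\in\mathcal B$, the distances $|\Phi_{-t}z-\Phi_{-t}z'|$ and $|e^{-tQ_0}\{y(z)-y(z')\}|$ agree up to logarithmic factors. Both claims follow by comparison with boxes having sides $\min(1,\rho e^{a_it})$. ∎

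Write $Q=D^2g(x)$. Expanding $g$ about $x$, and expressing Gaussian moments as derivatives, gives
$$A\xi=h^2\{LF+\tfrac12h^2\operatorname{tr}(QD^2F)\}+\int K_h(x-y)\,r(x,y-x)\,\xi(dy),\tag{4.4}$$
where $|D_x^jr(x,v)|\le C_j|v|^3$ for $j\ge0$. The identity also holds with a function in place of $\xi$.

Let $\varphi_s$ be the $N(0,sI)$ density, and let $P$ denote convolution with $\varphi_{h^2/2}$. Then $F=P^2\xi$.

### 4.3. Upper bound in Theorem 2.1

We use the notation of Section 2.1. Let $G^+$ be defined by (2.2) with $\kappa$ replaced by $\kappa'=\kappa-1/\log(1/h)$. Since $|D^j\psi|\le C_jh_1^{-j}\psi$, (4.1) shows that $G$ and $G^+$ satisfy bounds of the same form.

We have $\Phi_{-t}\Omega\subset\Omega$, so $\psi\circ\Phi_{-t}\ge c\psi$. Also $\psi\circ\Phi_{-t}\ge c$ on $\mathscr D'$ when $t\ge T$. Therefore
$$G\ge c\Gamma\psi,\qquad G\ge ce^{-\kappa T},\qquad G\le G^+\le CG\qquad\text{on }\mathscr D'.\tag{4.5}$$

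Write $u\in\mathcal S(\epsilon)$ if $|D^ju|\le C_j\epsilon h_1^{-j}G^+$ on $\mathbb R^d$ for all $j\ge0$. These classes are preserved by $P$. We need three further operations on $u\in\mathcal S(\epsilon)$.

(i) *Inverting $L$.* Put
$$\mathcal Ru=\Gamma\int_0^\infty e^{-\kappa t}(u/\Gamma)\circ\Phi_{-t}\,dt .$$
By (4.2), $L\mathcal Ru=u$. Since $(G^+/\Gamma)\circ\Phi_{-t}\le e^{\kappa't}G^+/\Gamma$, we have $\mathcal Ru\in\mathcal S\{\epsilon\log(1/h)\}$.

(ii) *Inverting $P$ approximately.* Put $u^\flat=\sum_{j<J}(-h^2\Delta/4)^ju/j!$. Taylor's formula gives
$$u^\flat-u\in\mathcal S(\epsilon h^{2\delta}),\qquad Pu^\flat-u\in\mathcal S(\epsilon h^{2J\delta}).$$
Choose $J$ with $2J\delta\ge d+1$.

(iii) *Factorizing $A$.* For $w\in\mathcal S(\epsilon)$, expand $\nabla g$ to first order and $\Delta g$ to order zero inside the integral defining $PLw$. Gaussian integration by parts gives
$$PLw-LPw-\tfrac12h^2\operatorname{tr}(QD^2Pw)\in\mathcal S(\epsilon h).$$
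Taking $w=Pu$ and using (4.4), we find that $\mathcal Eu:=h^{-2}Au-PLPu$ lies in $\mathcal S(\epsilon h)$.

Now set
$$u_0=G=\mathcal R(\Gamma\psi),\qquad u_{j+1}=-\mathcal R\{(\mathcal Eu_j^\flat)^\flat\},\qquad f=\sum_{j=0}^du_j^\flat .$$
Then $u_j\in\mathcal S[\{h\log(1/h)\}^j]$, so $f=\{1+o(1)\}G$ uniformly on $\mathscr D$. On $\mathscr I$, up to errors $O(h^dG)$,
$$PLPu_0^\flat=P(\Gamma\psi),\qquad PLPu_{j+1}^\flat=-\mathcal Eu_j^\flat,\qquad \mathcal Eu_d^\flat=0 .$$
The sum defining $Af$ telescopes, and
$$|Af|\le Ch^2(\Gamma\psi+h^dG)\qquad\text{on }\mathscr I.\tag{4.6}$$
Setting $f=0$ outside $\mathscr D$ changes $Af$ negligibly on $\mathscr I$.

Let $\Omega^*$ be the $h_1\log^2n$-neighbourhood of $\Omega$. Outside it, $\psi$ is negligible. The lower bound in Lemma 4.2, with $\mathcal B=2\mathscr D'$, shows that a $3h$-separated subset of $\Omega$ has $\lesssim\mathcal N(T)$ points. Hence $\Omega^*$ is covered by $\lesssim\mathcal N(T)$ balls of radius $2h_1\log^2n$. By (4.3), (4.5) and (4.6),
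$$\int_{\mathscr I}(Af/f)^2\lesssim h^4h_1^d\,\mathcal N(T)=h^{4+\gamma(\tau)-d\delta}.$$

For $t\le T$, the same cover and the upper bound in Lemma 4.2 give
$$\int_{\mathscr D}\psi\circ\Phi_{-t}\lesssim h^{-d\delta}\mathcal N(T)/\mathcal N(t).$$
Times $t>T$ contribute $O(e^{-\kappa T})$ to $\int_{\mathscr D}G$. Consequently
$$\frac{\int f}{\inf_{\mathscr D}f}\lesssim h^{-d\delta}\max_{0\le t\le T}\frac{e^{\kappa(T-t)}\mathcal N(T)}{\mathcal N(t)}=h^{-\mu(\tau)-d\delta}.$$
For small $\delta$, Lemma 4.1 now yields
$$R_n\lesssim h^{-d\delta}\{h^{4+\gamma(\tau)}+n^{-1}h^{-d-\mu(\tau)}\}.$$
Choose $\tau$ to maximize (2.4). Since $\delta$ is arbitrary, $R_n\le n^{-\alpha+o(1)}$.

### 4.4. Lower bound in Theorem 2.1

The first step shows that some bias is unavoidable.

**Lemma 4.3.** *For $h\le h_0$, every design has $B\ge ch^{4+d}$.*

*Proof.* Otherwise there is a sequence with $h\to0$ and $B=o(h^{4+d})$. Let $\nu$ be the probability measure with masses proportional to $K(x_i/h)$ at the points $x_i/h$, and put $\Theta(u)=\log\int e^{u\cdot v}\nu(dv)$. Then
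$$h^{-2}\mathrm E\hat g(hu)=\int h^{-2}g(hv)\,e^{u\cdot v-\Theta(u)}\nu(dv)\ge c|\nabla\Theta(u)|^2 .$$
The left side tends to $\frac12u^{\mathsf T}Q_0u$ in $L^2$ on bounded sets. The convex functions $\Theta$ vanish at $0$ and have gradients locally bounded in $L^2$, so they are locally uniformly bounded.

Along a subsequence, therefore, $\nu$ converges to some $\nu_0$, together with all exponential moments. For every $u$,
$$\int(v^{\mathsf T}Q_0v-u^{\mathsf T}Q_0u)\,e^{u\cdot v}\nu_0(dv)=0 .$$
Taking $u=0$ gives $\nu_0=\delta_0$. Any other $u$ then gives a contradiction. ∎

We may confine attention to admissible sequences with $R\le n^{-\alpha}$. Admissibility gives $n(h\log n)^d\ge c$. With Lemma 4.3, this shows that $\log(1/h)$ is of exact order $\log n$.

Fix a closed ball $\mathcal B$ centred at $0$ and interior to $\mathscr I$. Put $H=h\log^2n$, $U=P\xi$, and
$$m(x)=h^{-d}\!\int e^{-|x-y|/h}\xi(dy),\qquad M(x)=h^{-d}\!\int e^{-2|x-y|/h}\xi(dy),\qquad \beta(z)^2=h^{-4-d}\!\int_{|x-z|\le2H}b^2 .$$
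For large $n$, admissibility gives $n^{-2}\le m\le n^2$ on $\mathscr I$. The next two lemmas show that, where the bias is small, the local mass $m$ is transported by the flow.

**Lemma 4.4.** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for large $n$, some smooth function $\tilde U$ satisfies $|\tilde U-U|\le\epsilon M$ and*
$$|L\tilde U(x)|\le\{\epsilon+C_\epsilon\beta(z)\}M(x)\qquad(z\in\mathcal B,\ |x-z|\le H).$$

*Proof.* Consider the continuous functions $w$ with $e^{3|u|}w(u)\to0$, normed by $\sup e^{3|u|}|w(u)|$. The functions $\chi*\varphi_{3/4}$, with $\chi$ continuous and compactly supported, are dense in this space. Indeed, a measure $\nu$ in the dual that annihilates them satisfies $\varphi_{3/4}*\nu=0$. The Laplace transform of the measure $\varphi_{3/4}\,d\nu$ then vanishes, so $\nu=0$.

Approximate $\varphi_{1/4}$ in this way, with $\chi$ even, and convolve with $\varphi_{1/4}$. Then $\omega=\chi*K$ and its derivatives of order at most two are as close as we please, in this norm, to those of $\varphi_{1/2}$. Put $\chi_h=h^{-d}\chi(\cdot/h)$ and $\tilde U=\chi_h*F$. The first claim follows.

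By antisymmetry,
$$\{\chi_h*(bF)\}(x)=-\int A\{\chi_h(\cdot-x)\}\,d\xi .$$
Apply (4.4) to the function $\chi_h(\cdot-x)$, and expand its coefficients about $x$. With $u=(y-x)/h$, this gives
$$h^{-2}\{\chi_h*(bF)\}(x)=L\tilde U(x)-h^{-d}\int\operatorname{div}_u\{Q(u\omega+\tfrac12\nabla\omega)\}\,\xi(dy)+O\{C_\epsilon hM(x)\}.$$
The vector $u\omega+\frac12\nabla\omega$ vanishes when $\omega=\varphi_{1/2}$. So, for a close enough approximation, the middle term is at most $\frac12\epsilon M(x)$ in modulus. On the support of $\chi_h(\cdot-x)$ we have $F\le C_\epsilon M(x)$. By the Cauchy–Schwarz inequality, the left side is at most $C_\epsilon\beta(z)M(x)$ in modulus. ∎

**Lemma 4.5.** *Fix $\eta>0$ and $C_1>0$. For large $n$, suppose that $z\in\mathcal B$, that $0\le t_1\le C_1\log n$, and that*
$$\int_0^{t_1+\eta\log n}\beta(\Phi_{-t}z)\,dt\le1/\log n.\tag{4.7}$$
*Then*
$$n^{-\eta}\le e^{-\kappa t_1}m(\Phi_{-t_1}z)/m(z)\le n^\eta,\qquad \operatorname{var}\hat g(z)\ge c/\{nh^dm(z)\}.$$

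*Proof.* We shall choose a large constant $T_0$ and then a small $\epsilon$. The constants $c$, $C$ and $C_0$ depend on neither. Put $t_2=t_1+\eta\log n$, $z_t=\Phi_{-t}z$, and
$$q(t)=e^{-\kappa t}m(z_t),\qquad p(t)=e^{-\kappa t}(\tilde U/\Gamma)(z_t),\qquad \epsilon(t)=\epsilon+C_\epsilon\beta(z_t).$$
By (4.2) and Lemma 4.4,
$$|p|\le Cq,\qquad |p'(t)|\le C\epsilon(t)q(t).\tag{4.8}$$
The task is to bound $q$ by a multiple of $|p|$.

Let $x=z_t+hv$ with $|v|\le\log^2n$. By (4.1), the point $\Phi_{-s}x$ stays within $H$ of $z_{t+s}$. Integrating Lemma 4.4 along this orbit gives
$$U(x)\le\epsilon M(x)+Ce^{-\kappa T_0}(U+\epsilon M)(\Phi_{-T_0}x)+C\int_0^{T_0}e^{-\kappa s}\epsilon(t+s)M(\Phi_{-s}x)\,ds.\tag{4.9}$$
We multiply by $e^{-|v|}$ and integrate over $v$, using three facts.

First, $m(z_t)\le C\int e^{-|v|}U(z_t+hv)\,dv$. The range $|v|>\log^2n$ contributes negligibly, and may be dropped because $m\ge n^{-2}$.

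Second, a change of variables and (4.1) give
$$\int e^{-|v|}M\{\Phi_{-s}(z_t+hv)\}\,dv\le e^{Cs}h^{-d}\int e^{-|x-z_{t+s}|/h}M(x)\,dx\le Ce^{Cs}m(z_{t+s}).$$

Third, $\Phi_{-T_0}x=z_{t+T_0}+hw$, where $|w|\le\theta|v|$ and $\theta=e^{-cT_0}\le\frac14$. Treating $|u|\le1/(4\theta)$ and $|u|>1/(4\theta)$ separately, we get
$$e^{-|u-w|^2}\le e^{|v|/2}\{e^{-|u|^2}+Ce^{-1/(4\theta)}e^{-|u|}\}.$$
Hence $U(\Phi_{-T_0}x)\le e^{|v|/2}\{U+Ce^{-1/(4\theta)}m\}(z_{t+T_0})$.

Insert these facts into (4.9), use $U\le\tilde U+\epsilon m$, and replace $p(t+T_0)$ by $p(t)$ by means of (4.8). For $t+T_0\le t_2$, the result is
$$q(t)\le C_0|p(t)|+\vartheta\max_{[t,t+T_0]}q,\qquad \vartheta=C\exp(-\tfrac14e^{cT_0})+Ce^{CT_0}(\epsilon+C_\epsilon/\log n).\tag{4.10}$$
Put $\Lambda=8/\eta$. Choose $T_0$, then $\epsilon$, so that $\vartheta\le\frac12e^{-\Lambda T_0}$ for large $n$.

Let $s_1$ maximize $q(s)e^{-\Lambda s}$ over $[t_1,t_2]$. Since $q(s_1)\le n^4q(t_1)$, we have $s_1\le t_1+\frac12\eta\log n$. For any $t\le s_1$, the maximum of $q(s)e^{-\Lambda s}$ over $[t,t_2]$ is attained at some $s\in[t,s_1]$. At that point (4.10) gives $q(s)\le2C_0|p(s)|$. Thus
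$$q(t)\le2C_0\bar p(t),\qquad\text{where}\quad \bar p(t)=\max_{t\le s\le s_1}|p(s)|e^{-\Lambda(s-t)}.$$

Suppose $\bar p\le3|p|$ on $[t,s_1]$. Then (4.8) gives $|p'|\le C\epsilon(\cdot)|p|$ there. By (4.7), if $\epsilon$ is small and $n$ is large, this improves the supposition to $\bar p\le2|p|$. Since $\bar p(s_1)=|p(s_1)|>0$, continuity shows that $\bar p\le2|p|$ on all of $[0,s_1]$.

So $q$ and $|p|$ are comparable on $[0,s_1]$, and $\big|\log|p(t_1)/p(0)|\big|\le C\epsilon t_1+1$. For small $\epsilon$ this proves the first claim.

At $t=0$ we obtain $m(z)\le C\{U(z)+\epsilon m(z)\}$, so $U(z)\ge cm(z)$. For the Gaussian kernel, $\operatorname{var}\hat g$ is a constant multiple of $U/(nh^dF^2)$. Since $F\le Cm$, the second claim follows. ∎

*Completion of the proof.* Pass to a subsequence along which $B=h^{4+\gamma_0+o(1)}$. By Lemma 4.3, $\gamma_0\le d$. Let $\tau_0$ be the least $\tau\ge0$ with $\gamma(\tau)\ge\gamma_0$. It suffices to show that
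$$V\ge n^{-1+o(1)}h^{-d-\mu(\tau_0)}.\tag{4.11}$$
Indeed $B\ge h^{4+\gamma(\tau_0)+o(1)}$, and by (2.4) the larger of these two bounds is at least $n^{-\alpha+o(1)}$.

Suppose $\tau_0=0$. Let $n(x)$ be the number of design points within $2h\log n$ of $x$. By admissibility they carry at least half the weight in (1.2), so $\operatorname{var}\hat g(x)\ge\sigma^2/\{4n(x)\}$. Since $\int n(x)\,dx\lesssim nh^d$, Jensen's inequality gives (4.11).

Otherwise fix $\tau<\tau_0$, and let $s$ attain the maximum in (2.1). Put $T=\tau\log(1/h)$ and $S=s\log(1/h)$. We compare two orbits that nearly meet. Let $Z$ be uniform on $\frac12\mathcal B$. Given $Z$, let $Z'$ be uniform on
$$\{z'\in\mathcal B:|\Phi_{-S}z'-\Phi_{-T}Z|\le h\}.$$
By both parts of Lemma 4.2, $Z'$ has density $\lesssim\mathcal N(S)/\mathcal N(T)$. Since $\int m$ is a constant,
$$\mathrm E\,m(Z')\lesssim\mathcal N(S)/\mathcal N(T).\tag{4.12}$$

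Put $T'=T+\eta\log n$. Let $X$ be either $\Phi_{-t}Z$ with $0\le t\le T'$, or $\Phi_{-t}Z'$ with $0\le t\le S+\eta\log n$. By (4.1), if $X$ lies in a given ball of radius $2H$, then $\Phi_{-T'}Z$ lies in a corresponding non-random ball of radius $3H$. Lemma 4.2 and Fubini's theorem give
$$\mathrm E\,\beta(X)^2\lesssim h^{-4-d}B/\mathcal N(T').$$
Because $\gamma(\tau)<\gamma_0$, this is $O(n^{-c})$ for small $\eta$. With probability tending to one, therefore, (4.7) holds both for $(z,t_1)=(Z,T)$ and for $(z,t_1)=(Z',S)$.

The function $m$ changes by a factor of at most $e$ over distance $h$. So, on that event, Lemma 4.5 gives
$$e^{\kappa T}m(Z)\le Cn^{2\eta}e^{\kappa S}m(Z').$$
Combine this with (4.12), Markov's inequality and the variance bound in Lemma 4.5. With probability at least $\frac12$,
$$\operatorname{var}\hat g(Z)\gtrsim\frac{n^{-2\eta}}{nh^d}\,\frac{e^{\kappa(T-S)}\mathcal N(T)}{\mathcal N(S)}=n^{-1-2\eta}h^{-d-\mu(\tau)},$$
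where the left side denotes the variance function evaluated at $Z$. The same lower bound follows for $V$. Letting $\eta\to0$ and then $\tau\uparrow\tau_0$ proves (4.11), and with it Theorem 2.1. ∎

### 4.5. Proof of Theorem 2.2

*Upper bound.* We use an expansion of WKB type. Work on a neighbourhood of $[0,1]$ containing no further zeros of $g'$. Let $\rho(x)$ be the distance to the nearest $z_j$, and let $f_0=|g'|^{-1/2}$. For $i\ge1$,
$$|g^{(i)}|\le C_i|g'|\rho^{1-i},\qquad |f_0^{(i)}|\le C_if_0\rho^{-i}.$$
The coefficient of $h^{2i}$ in the Taylor expansion of $Au$ is
$$A_iu=c_i\{(gu)^{(2i)}-gu^{(2i)}\},\qquad c_i=\int v^{2i}K(v)\,dv\big/(2i)!.$$
In particular $A_1(f_0w)=2c_1g'f_0w'$.

On each interval of monotonicity, put $w_0=1$ and solve
$$2c_1g'f_0w_i'=-\sum_{j=2}^{i+1}A_j(f_0w_{i+1-j}),\qquad 1\le i<l .$$
By induction, $w_i^{(j)}=O(\rho^{-2i-j})$. Hence $f_*=f_0\sum_{i<l}h^{2i}w_i$ satisfies
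$$|Af_*|\le C|g'|\rho f_0\,(h/\rho)^{2l+2}\qquad(\rho\ge2h).\tag{4.13}$$

Put $\epsilon_j=C_1h^{(2k-3)/(2k_j-3)}$, which is at least $C_1h$. Take $C_1$ so large that $\frac12\le f_*/f_0\le2$ outside the $\epsilon_j$-neighbourhoods of the points $z_j$. Define $f$ to equal $\epsilon_j^{-(k_j-1)/2}$ within $\epsilon_j$ of $z_j$, and to equal $f_*$ outside the $2\epsilon_j$-neighbourhoods. Join the pieces by smooth cut-offs at scale $\epsilon_j$.

Within $3\epsilon_j$ of $z_j$, a second-order expansion gives $|Af/f|\le Ch^2\epsilon_j^{k_j-2}$. Elsewhere (4.13) applies. Therefore
$$\int_0^1(Af/f)^2\le C\sum_jh^4\epsilon_j^{2k_j-3}\le Ch^{2k+1}.$$
Also $f\ge c$, and
$$\int f\le C+C\sum_j\epsilon_j^{-(k_j-3)/2}\le Ch^{-(2k-3)\lambda}.$$
Lemma 4.1, with $h=n^{-1/\{2k+2+(2k-3)\lambda\}}$, gives $R_n=O(n^{-\alpha})$.

*Lower bound for the bias.* We claim that every admissible design with $h\le h_0$ has
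$$B\ge ch^{2k+1}.\tag{4.14}$$
Suppose instead that $h\to0$ and $B=o(h^{2k+1})$. Rescale by $h$ about a turning point of order $k$, and rescale the response so that the regression function $g_h(u)$ tends locally uniformly to $u^k$. The rescaled bias $b_h$ tends to zero in $L^2$, and along a subsequence almost everywhere. Normalize the rescaled design so that $\xi_h[-2,2]=1$. Then
$$\int K(v-u)\{g_h(v)-g_h(u)-b_h(u)\}\,\xi_h(dv)=0 .$$

Given $s\ge2$, choose $u\in(s-\frac12,s-\frac14)$ with $b_h(u)\to0$. Eventually the integrand is non-negative for $v>s$, bounded away from zero on $(s,s+\frac14]$, and zero for $v<-s$. With the mirror argument, this gives
$$\xi_h[-s-\tfrac14,s+\tfrac14]\le C_s\,\xi_h[-s,s].$$
A subsequence of $\xi_h$ therefore converges vaguely to a non-zero measure $\xi_0$, and
$$\int K(v-u)(v^k-u^k)\,\xi_0(dv)=0\qquad\text{for all }u.\tag{4.15}$$

Integrate (4.15) against $\xi_0$ over $|u|\le s$, for any $s>0$. The part with $|v|\le s$ cancels by antisymmetry, and the rest has a non-negative integrand. Hence support points of different modulus are at least one unit apart. In particular the support is discrete, and by symmetry we may suppose there is an atom $p\ge0$.

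For $u$ just above $p$, this atom contributes a negative amount to (4.15), which only an atom at $p+1$ can offset. Thus $p+1,p+2,\ldots$ are all atoms. For $q=p+2,p+3,\ldots$ and $0<t<1$, (4.15) at $u=q+t$ reads
$$\frac{(q+t)^k-q^k}{(q+1)^k-(q+t)^k}=c_q\frac{K(1-t)}{K(t)},$$
where $c_q$ is a ratio of two masses. Letting $q\to\infty$ gives $K(1-t)/K(t)=t/(1-t)$. But then, for fixed $q$, $(q+t)^k$ is a ratio of linear functions of $t$. This is false, and (4.14) is proved.

*Lower bound for the variance.* We claim that
$$V\ge c(nh)^{-1}(B/h^4)^{-\lambda}.\tag{4.16}$$
The variance at $x$ is at least $\sigma^2$ divided by the number of design points within $h$ of $x$. Jensen's inequality gives $V\ge c/(nh)$, which settles the case $l=2$.

Let $l\ge4$, and move a turning point of order $l$ to the origin. Changing the sign of $g$ if necessary, $g'$ is comparable to $x^{l-1}$ on some interval $(0,2\delta]\subset\mathscr I$. Put
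$$\epsilon=C_1(B/h^4)^{1/(2l-3)},$$
so that $\epsilon\ge cC_1h$ by (4.14). If $\epsilon>\delta/8$, then (4.16) follows from $V\ge c/(nh)$. Assume therefore that $\epsilon\le\delta/8$.

For $2h\le x\le\delta$ and $|y-x|\le h$, Taylor's formula gives
$$g(y)-g(x)=\{g'(x)g'(y)\}^{1/2}\{y-x+O(h^3/x^2)\}.$$
Put $\nu=(g')^{1/2}\xi$ on $(0,2\delta]$ and $K^*(u)=\int_{|u|}^\infty tK(t)\,dt$. In this subsection let $m=K_h^**\nu$. Then
$$bF=(g')^{1/2}\{h^2m'+O(h^3x^{-2})\,K_h*\nu\}.$$
The function $K^*(u-\frac12)+K^*(u+\frac12)$ is bounded away from zero on $[-1,1]$. It follows that
$$|m'(x)|\le\zeta(x)\max_\pm m(x\pm\tfrac12h),\qquad \zeta(x)=C\{hx^{-2}+h^{-2}x^{1-l}|b(x)|\}.\tag{4.17}$$
For large $C_1$, the Cauchy–Schwarz inequality gives
$$\int_\epsilon^\delta\zeta\le C\{h/\epsilon+h^{-2}B^{1/2}\epsilon^{3/2-l}\}\le\tfrac14 .$$

Since $\xi$ has total mass one, $m(x)\le Cx^{(l-1)/2}/h$. For the same reason, some $x_0\in[2\epsilon,3\epsilon]$ has $m(x_0)\le C\epsilon^{(l-3)/2}$.

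Let $x_*$ maximize $mW$ over $[\epsilon,\delta]$, where $W(x)=2^{-\operatorname{dist}(x,[2\epsilon,\delta/2])/h}$. If $x_*$ is within $h$ of an endpoint, the first bound on $m$ gives $(mW)(x_*)\le C\epsilon^{(l-3)/2}$. Otherwise $m(x\pm\frac12h)\le2m(x_*)$ for $x$ between $x_0$ and $x_*$, and (4.17) gives $m(x_*)\le m(x_0)+\frac12m(x_*)$.

In both cases $m\le C\epsilon^{(l-3)/2}$ on $[\delta/4,\delta/2]$. Each window centred in $[\delta/4+h,\delta/2-h]$ thus holds at most $Cnh\epsilon^{(l-3)/2}$ design points. This proves (4.16).

Finally, $4\lambda<1$, and $h\le CB^{1/(2k+1)}$ by (4.14). So (4.16) gives
$$R\ge B+cn^{-1}B^{-\{1+(2k-3)\lambda\}/(2k+1)}\ge cn^{-\alpha}.\qquad∎$$

### 4.6. Proof of Theorem 2.3

Put $t=n^{-1/10}$, and work on a small fixed neighbourhood of $[0,1]$. For $j=1,2,3$, the bias of $\tilde g^{(j)}$ is $O(t^{3-j})$. For every $j$, its variance is $O(n^{-1}t^{-2j-1})$. The inequality $\sup w^2\le C\int(w^2+|ww'|)$ shows that its stochastic part is uniformly $O_p(n^{-1/2}t^{-j-1})$. Hence, with probability tending to one,
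$$|\tilde g'-g'|\le h,\qquad |\tilde g''-g''|\le h^{1/2},\qquad |\tilde g'''|\le C .$$

Condition on such a first sample. Put $\rho=(\tilde g'^2+h^2)^{1/2}$ and $f=\rho^{-1/2}$. Then $\rho$ is comparable to $|g'|+h$, and $|f'|\le Cf/\rho$ and $|f''|\le Cf/\rho^2$. Multiplying the Taylor expansions of $g$ and $f$ gives
$$Af/f=c_1h^2(g''+2g'f'/f)+O(h^3/\rho).$$
Moreover,
$$g''+2g'f'/f=g''-\tilde g''+\tilde g''\{h^2+\tilde g'(\tilde g'-g')\}/\rho^2=O(h^{1/2}+h/\rho).$$

The zeros of $g'$ are simple, so $\int\rho^{-2}=O(h^{-1})$ and $\int f=O(1)$. Also $f\ge c$. Lemma 4.1 gives
$$R=O_p\{h^5+(nh)^{-1}\}=O_p(n^{-5/6}),$$
and Markov's inequality, applied conditionally on the design, completes the proof. ∎
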